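# Token-Level Routing with $k$ States and Low-Rank Logit Correction: The Optimal Total-Variation Exponent Is $3k/(3k+1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A token-level router imitates a target policy by choosing an expert at each step and correcting its logits. The guarantee given for FusionRoute grows linearly with the response length. We determine the best guarantee that does not depend on the length. Suppose that some routing is within total variation distance $\varepsilon$ of the target's response distribution, and that the router knows $\varepsilon$ and sees the next-token distributions of the target and the experts. With $k$ memory states, the optimal worst-case error is $\varepsilon^{3k/(3k+1)}$, up to factors polynomial in $k$. In particular, the best per-token routing loss attains $\Theta(\varepsilon^{3/4})$. With unlimited memory, the optimal error is $\Theta(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$, even with any fixed lookahead. The lower bounds use two experts. They allow complementary logits of any magnitude from a fixed $d$-dimensional space, provided the vocabulary has at least $2d+3$ tokens.

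## 1 Introduction

Specialized language models can be combined by choosing, at every decoding step, which of them produces the next token (Shen et al., 2024; Chakraborty et al., 2025). FusionRoute (Xiong et al., 2026) also adds a complementary logit to the chosen expert. Its analysis considers an idealized router that selects the corrected expert closest in total variation (TV) to a target policy $\pi^*$. If the expected one-step distance is at most $\Delta$, the value gap over $T$ tokens is at most $TQ_{\max}\Delta$ (their §4.4). The argument applies to all bounded rewards at once, so it amounts to the bound $T\Delta$ on the TV distance between response distributions.

This bound can be vacuous when a very good routing exists. Small biases among plausible tokens accumulate like $\sqrt T$, whereas probability leaked to impossible tokens accumulates like $T$. One-step TV does not distinguish the two, and selecting by it can give constant error when the best routing has error $O(T^{-1/2})$. Cross-entropy and Hellinger distance err in the other direction and can turn an attainable error $\varepsilon$ into $\Omega(\sqrt\varepsilon)$ (Appendix C). We therefore ask:

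> *If some routing has error $\varepsilon$, what error can a router that decides token by token guarantee for responses of every length?*

The answer depends on how much the router remembers about earlier distributions. Our contributions are as follows.

- **Lower bounds that survive logit correction.** On some instance, a router with $k$ states has error $\Omega(k^{-2}\varepsilon^{3k/(3k+1)})$. With unlimited memory and fixed lookahead, the bound is $\Omega(\varepsilon\log(1/\varepsilon))$ for small $\varepsilon$. Both hold for logits from any fixed space of dimension $d$, given at least $2d+3$ tokens.
- **A router with the matching exponent.** Given $\varepsilon$, ScaleRoute attains $O(k\varepsilon^{3k/(3k+1)})$ for any length, vocabulary and number of experts. The optimal exponents are thus $3/4,\ 6/7,\ 9/10,\dots$
- **An improvement of the $T\Delta$ guarantee.** A version that stores one real number, and does not know $\varepsilon$, attains $O(\min\{T\Delta,\ \varepsilon\log(e/\varepsilon)\})$.

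**Related Works.** Appendix A compares these results with earlier work and credits the ideas that we borrow.

## 2 Preliminaries

Fix a prompt and a finite vocabulary $\mathcal Y$. An *instance* consists of a length $T$, a target $\pi^*$ and experts $\pi_1,\dots,\pi_n$. Write $p_t=\pi^*(\cdot\mid y_{<t})$, and let $P$ be the target's law on $\mathcal Y^T$. Logarithms are natural, and $\nu(f)=\sum_y\nu(y)f(y)$.

**Actions.** Complementary logits come from a compact set $\mathcal U\subset\mathbb R^{\mathcal Y}$ that contains $0$ and spans a space of dimension $d$. Its diameter plays no role. An action is a probability vector $w$ on the experts together with a logit $u\in\mathcal U$. It produces the next-token distribution

$$q(y)=\sum_{i=1}^n w_i\,\frac{\pi_i(y\mid y_{<t})\,e^{u(y)}}{\sum_z\pi_i(z\mid y_{<t})\,e^{u(z)}}.\tag{1}$$

FusionRoute takes $w$ to be a point mass. Let $\mathcal M_t$ be the compact *menu* of all distributions (1) at the current prefix.

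**Error.** The error of a policy with response law $Q$ is $\mathrm{TV}(P,Q)$. This is its largest value gap to $\pi^*$ over rewards with total in $[0,1]$. Let $\mathrm{OPT}$ be the least error of a policy whose conditionals $q_t$ always lie in $\mathcal M_t$.

**Routers.** A router knows $T$, $\mathcal U$ and a bound $\varepsilon\in(0,1)$ on $\mathrm{OPT}$. At step $t$ it observes $o_t$, the current next-token distributions of the target and all experts. It then chooses an action from the history so far.

A router has *$k$ states* if its action has the form
$$F(y_{<t},\sigma_t,o_t),\qquad \sigma_t\in\{1,\dots,k\},$$
where $\sigma_t$ is any function of the tokens and observations before step $t$. The whole text remains visible, and only the information about earlier distributions is limited. Minimizing any per-token loss, even one tuned to $\varepsilon$ and $T$, gives a one-state router.

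A randomized router draws a seed and runs a deterministic router. Its error is the mean error over seeds. Random choice of an expert is also available within a deterministic router, through $w$.

## 3 ScaleRoute

### 3.1 Overall Design

For a scale $a\ge0$, define the routing loss and its minimum over the menu by

$$\Phi_a(p,q)=\sum_y\frac{(q(y)-p(y))^2}{a\,p(y)+|q(y)-p(y)|},\qquad m_t(a)=\min_{q\in\mathcal M_t}\Phi_a(p_t,q),$$

with $0/0=0$. Relative errors below $a$ are charged quadratically and larger ones linearly. Since $\Phi_0=2\,\mathrm{TV}$, the rule analyzed by Xiong et al. uses scale zero.

The loss is jointly continuous in $(a,q)$ and nonincreasing in $a$. Termwise comparison and Cauchy–Schwarz give

$$\Phi_a\le\frac ba\,\Phi_b\quad(0<a\le b),\qquad \Phi_a\ge q(\{p=0\}),\qquad \Phi_a\ge\frac{\|q-p\|_1^2}{a+\|q-p\|_1}.\tag{2}$$

ScaleRoute always minimizes $\Phi_a$, and raises $a$ as losses accumulate.

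### 3.2 Choosing the Scale

**With $k$ states.** Set

$$R=\varepsilon^{-1/(3k+1)},\qquad b_j=\varepsilon R^{3j}\ \ (0\le j\le k),\qquad a_j=b_j/R=R^2b_{j-1}\ \ (1\le j\le k).\tag{3}$$

Then $b_0=\varepsilon$, $b_k=1/R$ and $R\varepsilon=\varepsilon^{3k/(3k+1)}$.

> **Algorithm 1.** Start in state $j=1$. At each step $t$:
> 1. If $j<k$, toss a coin with heads probability $1-\exp(-m_t(a_j)/(Rb_j))$. On heads, increase $j$ by one and repeat this line.
> 2. Sample $y_t$ from a minimizer of $\Phi_{a_j}(p_t,\cdot)$ over $\mathcal M_t$.

Only $j$ is stored. For $k=1$ the router is deterministic and minimizes $\Phi_{\sqrt\varepsilon}$.

**With one real number.**

> **Algorithm 2.** Start with $A_0=0$. At step $t$, solve $A_t=A_{t-1}+m_t(A_t)$. Sample $y_t$ from a minimizer of $\Phi_{A_t}(p_t,\cdot)$ over $\mathcal M_t$.

The equation has exactly one solution because $m_t$ is continuous, nonnegative and nonincreasing.

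## 4 Theoretical Analysis

### 4.1 Token-Level Losses and Sequence-Level Error

Two lemmas relate $\Phi$ to the error of an arbitrary policy $Q$ with conditionals $q_t$. Expectations and probabilities over tokens are always taken under $P$. All proofs are in Appendix B.

**Lemma 4.1.** *For every $b\in(0,1]$,*
$$\mathbb E\min\Big\{b,\ \sum_{t=1}^T\Phi_b(p_t,q_t)\Big\}\le20\,\mathrm{TV}(P,Q).$$

**Lemma 4.2.** *Let $\alpha_t\in[0,1]$ and $\tau\in\{0,\dots,T\}$ be such that $\alpha_t$ and the event $\{t\le\tau\}$ are determined by $y_{<t}$. Put $\phi_t=\Phi_{\alpha_t}(p_t,q_t)$. Then*
$$\mathrm{TV}(P,Q)\le\Pr(\tau<T)+4\,\mathbb E\sum_{t\le\tau}\phi_t+2\,\mathbb E\Big(\sum_{t\le\tau}\alpha_t\phi_t\Big)^{1/2}.$$

### 4.2 Limitations of Token-Level Routing

**Theorem 4.3.** *Fix $\mathcal U$ with $|\mathcal Y|\ge2d+3$, an integer $k\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently large $T$, every randomized $k$-state router has error at least*
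$$\frac{\varepsilon^{3k/(3k+1)}}{4000\,k^2}$$
*on some two-expert instance with $\mathrm{OPT}\le\varepsilon$.*

The exponent has a simple interpretation. Suppose a state uses scale $a$ on a response whose attainable error is $b$. If $b<a$, it accepts too much bias and can lose a factor $\sqrt{a/b}$. If $b>a$, it leaks too much and can lose a factor $b/a$. To lose at most $R$, one state can serve only $b\in[a/R^2,aR]$. Covering $[\varepsilon,1/R]$ with $k$ such intervals requires $R^{3k+1}\ge1/\varepsilon$. The proof replaces this picture by a pigeonhole argument that applies to arbitrary decision rules.

A logarithmic loss remains when memory is unlimited. A router has *lookahead $\ell$* if, at step $t$, it sees all target and expert distributions at all prefixes of length at most $t-1+\ell$.

**Theorem 4.4.** *Fix $\mathcal U$ with $|\mathcal Y|\ge2d+3$. There is $\varepsilon_0>0$, depending only on the span of $\mathcal U$, with the following property. For every $\varepsilon\le\varepsilon_0$, every $\ell\ge0$ and all sufficiently large $T$, every randomized router with lookahead $\ell$ has error at least $\frac1{110}\varepsilon\log(1/\varepsilon)$ on some two-expert instance with $\mathrm{OPT}\le\varepsilon$.*

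In both theorems, the routing with error at most $\varepsilon$ uses hard selection and no correction. The dimension condition is mild for a fixed linear output layer: Llama-3-8B has hidden size 4,096 and 128,256 tokens.

### 4.3 Benefits of Router Memory

The upper bounds hold for arbitrary nonempty compact menus. In particular, they hold when both the router and $\mathrm{OPT}$ are restricted to hard selection.

**Theorem 4.5.** *If $\mathrm{OPT}\le\varepsilon$, Algorithm 1 has error at most $220\,k\,\varepsilon^{3k/(3k+1)}$.*

**Theorem 4.6.** *Suppose $\mathrm{OPT}\le\varepsilon$ and $\mathbb E\min_{q\in\mathcal M_t}\mathrm{TV}(p_t,q)\le\Delta$ for all $t$. Then Algorithm 2 has error at most*
$$\min\{14\,T\Delta,\ 280\,\varepsilon\log(e/\varepsilon)\}.$$

For $|\mathcal Y|\ge2d+3$ and $\varepsilon\to0$, the optimal guarantees over all lengths are therefore as follows.

| Router | Optimal worst-case error |
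|---|---|
| One state (best per-token loss) | $\Theta(\varepsilon^{3/4})$ |
| Two states | $\Theta(\varepsilon^{6/7})$ |
| $k$ states, $k$ fixed | $\Theta(\varepsilon^{3k/(3k+1)})$ |
| Unlimited memory, fixed lookahead | $\Theta(\varepsilon\log(1/\varepsilon))$ |

In this regime, $(1+o(1))\log_2\log(1/\varepsilon)$ bits of state are necessary and sufficient for error $\varepsilon\cdot\mathrm{polylog}(1/\varepsilon)$. Theorem 4.5 shows that $k=\lceil\log(1/\varepsilon)\rceil$ suffices, and Theorem 4.3 forces $k=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

## 5 Conclusion

The dependence on length in the FusionRoute guarantee can be replaced by a comparison with the best routing. The router's memory determines the exponent of that comparison, and a fixed low-rank space of complementary logits does not improve it.

The lower bounds concern sampling close to a stochastic target, which means matching its value for every bounded reward. They do not bound the gap for a single reward that the target maximizes exactly. They also do not cover a router or output layer fitted to the whole instance by sequence-level training. The polynomial gap in $k$ between Theorems 4.3 and 4.5 remains open.

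## Appendix A. Related Works

### A.1 Routing and Imitation

Xiong et al. (2026) give an impossibility theorem for routers that observe optimal $Q$-values and have no complementary logit. Our lower bounds apply in the setting of their positive result, where the target distribution is observed and logits can be corrected.

Foster et al. (2024) give horizon-free Hellinger guarantees for well-specified behavior cloning. Under misspecification, Rohatgi et al. (2025) show that next-token objectives lose a factor linear in the horizon in squared Hellinger distance. Xu et al. (2026) obtain a constant approximation factor in joint KL under bounded log density ratios. These works learn from samples within a policy class, and their guarantees pass to TV through a square root. We allow a separate choice at each prefix and compare TV error directly with the best TV error.

The limited reach of low-rank logits is the softmax bottleneck of Yang et al. (2018). Zucchet et al. (2026) study it through convex polytopes.

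### A.2 Total Variation of Sequences

The contrast between bias and leakage is the one Kontorovich (2025) uses to show that marginal TV distances leave a $\sqrt T$ uncertainty in the TV of a product.

The closest technical work is Avital et al. (2026), who build on Latała (1997). They characterize the TV of two product measures, up to constants, by a scalar equation involving a quadratic-to-linear loss. Smirnov (2026) independently treats Bernoulli products. Our loss is of this kind. Our lemmas handle arbitrary dependence on the prefix, where the scale is random and must be chosen before the future is seen. Price et al. (2026) study the different task of estimating TV between given autoregressive models.

Accumulating predictable one-step distances follows the Hellinger process (Jacod and Shiryaev, 2003). Lemma 4.2 splits small and large increments in the manner of Davis (1970) and uses a classical martingale argument (see Garsia, 1973). Algorithm 1 is an approximate counter in the style of Morris (1978). Theorem 4.4 adapts the double-or-nothing martingale.

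## Appendix B. Theoretical Analysis

Write $\mathbb E_{t-1}$ for expectation given $y_{<t}$, and set
$$x_t=\frac{q_t(y_t)}{p_t(y_t)}-1,\qquad L_t=\prod_{r\le t}(1+x_r),\qquad \omega_t=q_t(\{p_t=0\}).$$
Then

$$\mathrm{TV}(P,Q)=\mathbb E(1-L_T)_+,\qquad \mathbb E_{t-1}x_t=-\omega_t,\qquad \Phi_a(p_t,q_t)=\mathbb E_{t-1}\frac{x_t^2}{a+|x_t|}+\omega_t.\tag{4}$$

### B.1 Proof of Lemma 4.1

Let $H(z)=z^2/(2b)$ for $|z|\le b$, and $H(z)=|z|-b/2$ otherwise. The function $G(z)=H(z)-z$ is convex and nonincreasing, with $G(0)=0$ and $G(z)\le2(-z)_+$.

If $|z|\le b/2$, then $G'(z)\le-1/2$ and
$$G(z+h)-G(z)-G'(z)h\ge\frac{h^2}{2(b+|h|)}.$$
Indeed, $G''=1/b$ within distance $b/2$ of $z$. So the left side equals $h^2/(2b)$ for $|h|\le b/2$ and is at least $|h|/2-b/8$ otherwise.

Put $Z_t=L_t-1$, whose increment is $L_{t-1}x_t$. Convexity and (4) show that $G(Z_t)$ always has nonnegative conditional drift. When $|Z_{t-1}|\le b/2$ we have $L_{t-1}\ge1/2$, so the drift is at least
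$$\frac18\,\mathbb E_{t-1}\frac{x_t^2}{b+|x_t|}+\frac{\omega_t}4\ \ge\ \frac18\Phi_b(p_t,q_t).$$
Summing over $t$ gives
$$\mathbb E\sum_t\mathbf 1\{|Z_{t-1}|\le b/2\}\,\Phi_b(p_t,q_t)\le8\,\mathbb EG(Z_T)\le16\,\mathrm{TV}(P,Q).$$

The event that $Z$ first leaves $[-b/2,b/2]$ upward is a disjoint union of prefix events, on each of which $Q-P\ge(b/2)P$. Its probability is thus at most $2\,\mathrm{TV}(P,Q)/b$. The same holds for a downward exit. On these two events we bound the minimum in the lemma by $b$, which adds at most $4\,\mathrm{TV}(P,Q)$. ∎

### B.2 Proof of Lemma 4.2

Split $x_t=\xi_t+\zeta_t$, where $\xi_t=\alpha_tx_t/(\alpha_t+|x_t|)$. Then $|\zeta_t|=x_t^2/(\alpha_t+|x_t|)$, and (4) gives
$$\xi_t\ge-\tfrac12,\qquad \xi_t^2\le\alpha_t|\zeta_t|,\qquad \mathbb E_{t-1}|\zeta_t|\le\phi_t,\qquad |\mathbb E_{t-1}\xi_t|\le\phi_t.$$
The first inequality and $x_t\ge-1$ imply $1+x_t\ge(1+\xi_t)(1-2|\zeta_t|)_+$.

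We use three elementary bounds: $(1-AB)_+\le(1-A)_++(1-B)_+$ for $A,B\ge0$; $1-A\le-\log A$; and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. They yield
$$(1-L_T)_+\le2\sum_t|\zeta_t|+\sum_t\xi_t^2+\Big|\sum_t\xi_t\Big|.$$
Apply this on $\{\tau=T\}$, and bound the left side by $1$ elsewhere. With the martingale $M_t=\sum_{r\le\min(t,\tau)}(\xi_r-\mathbb E_{r-1}\xi_r)$, we obtain
$$\mathrm{TV}(P,Q)\le\Pr(\tau<T)+4\,\mathbb E\sum_{t\le\tau}\phi_t+\mathbb E|M_T|.$$

For $c>0$ let $W_t=(c+\sum_{r\le\min(t,\tau)}\alpha_r\phi_r)^{1/2}$, which is determined by $y_{<t}$. Then
$$\mathbb E_{t-1}\frac{M_t^2}{W_t}\le\frac{M_{t-1}^2+W_t^2-W_{t-1}^2}{W_t}\le\frac{M_{t-1}^2}{W_{t-1}}+2(W_t-W_{t-1}).$$
Hence $\mathbb E[M_T^2/W_T]\le2\,\mathbb EW_T$. Cauchy–Schwarz gives $\mathbb E|M_T|\le\sqrt2\,\mathbb EW_T$. Let $c\to0$. ∎

### B.3 Errors That Complementary Logits Cannot Remove

Tverberg's theorem (1966) says that any family of at least $2d+3$ points in $\mathbb R^d$ can be split into three parts whose convex hulls share a point. Map each token to its values under a basis of the span of $\mathcal U$. The theorem gives distributions $\nu_0,\nu_1,\nu_2$ with disjoint supports $Y_0,Y_1,Y_2$ such that
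$$\nu_0(u)=\nu_1(u)=\nu_2(u)\quad\text{for all }u\in\mathcal U.$$
Let $\theta$ be the smallest positive probability in these distributions. Write $[z_0,z_1,z_2]$ for $z_0\nu_0+z_1\nu_1+z_2\nu_2$.

For two experts with current distributions $\mu_1,\mu_2$, collecting the normalizing constants in (1) gives

$$q=e^v\,(w_1'\mu_1+w_2'\mu_2),\qquad w_i=w_i'\,\mu_i(e^v).\tag{5}$$

Here $w'$ is a probability vector and $v-u$ is constant. In particular, $\nu_0(v)=\nu_1(v)=\nu_2(v)$.

Consider the following target, biased expert and leaking expert:

$$p=\Big[0,\frac12,\frac12\Big],\qquad \mu_1=\Big[0,\frac{1+\delta}2,\frac{1-\delta}2\Big],\qquad \mu_2=\Big[\eta,\frac{1-\eta}2,\frac{1-\eta}2\Big].\tag{6}$$

**Lemma B.1.** *Fix $\beta\in(0,1]$. If $\delta,\eta>0$ are small enough in terms of $\beta$ and $\theta$, then every action $(w,u)$ for (6) satisfies*
$$\Phi_\beta(p,q)\ge\frac18\max\Big\{\frac{w_1^2\delta^2}{\beta},\ w_2^2\,\eta\Big\}.$$

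*Proof.* Let $D=\|q-p\|_1$. If $D\ge\theta/20$, then (2) gives $\Phi_\beta\ge\theta^2/800$, which suffices for small $\delta,\eta$.

Otherwise $q/p\in[0.9,1.1]$ on $Y_1\cup Y_2$. Assume $\delta,\eta\le\min\{\beta,0.1\}$. By (5),
$$q/p=e^v(1-w_2'\eta\pm w_1'\delta),$$
with the plus sign on $Y_1$ and the minus sign on $Y_2$. Hence $e^v\in[9/11,11/9]$ on $Y_1\cup Y_2$, and $w_1'\ge9w_1/11$.

*Bias.* Since $\nu_1(v)=\nu_2(v)$,
$$2w_1'\delta\le\log\frac{1-w_2'\eta+w_1'\delta}{1-w_2'\eta-w_1'\delta}=(\nu_1-\nu_2)\Big(\log\frac qp\Big)\le2\,p\Big(\Big|\log\frac qp\Big|\Big)\le\frac{20}9D.$$
So $D\ge w_1\delta/2$, and (2) gives $\Phi_\beta\ge w_1^2\delta^2/(8\beta)$.

*Leakage.* By Jensen's inequality, $\nu_0(e^v)\ge e^{\nu_0(v)}=e^{\nu_1(v)}\ge9/11$. Therefore
$$\Phi_\beta\ge q(Y_0)=w_2\,\frac{\eta\,\nu_0(e^v)}{\eta\,\nu_0(e^v)+(1-\eta)\,p(e^v)}\ge\frac{81}{121}\,w_2\eta.\qquad∎$$

### B.4 Proof of Theorem 4.3

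**Construction.** Use the parameters (3). Let $T=N+1$, $\eta=1/N$ and $\delta_i=\sqrt{a_i/N}$. For each $j\in\{0,\dots,k\}$ we define a random instance, called *scenario $j$*. Put
$$\beta_j=Rb_j\le1,\qquad g_j=\frac{\varepsilon}{3b_j},\qquad \rho_i=\frac{\beta_j}k\min\Big\{1,\frac{\beta_j}{a_i}\Big\},\qquad \kappa_i=\frac1N\max\Big\{1,\frac{a_i}{\beta_j}\Big\}$$
for $1\le i\le k$, and put $\kappa_0=0$. Note that $\sum_i\rho_i\le1$ and

$$\rho_i\kappa_i=\frac{\beta_j}{kN}.\tag{7}$$

Also, $a_i\le\beta_j$ for $i\le j$, and $a_i\ge\beta_j$ for $i>j$.

Draw independent *types* $i_2,\dots,i_T$. Each equals $i\ge1$ with probability $\rho_i$, and equals $0$ otherwise.

- At step 1, the target and both experts equal $[0,g_j,1-g_j]$. Call a prefix *active* if $y_1\in Y_1$.
- At all later steps, the target is the distribution $p$ in (6).
- If the prefix is active and $i_t\ge1$, the experts are those of (6) with $\delta=\delta_{i_t}$. Otherwise both equal $p$.

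Conditional on being active, the tokens have the same law under $P$ for every scenario and every sequence of types.

**Existence of a good routing.** Call expert 1 *right* for types $1\le i\le j$, and expert 2 *right* for types $i>j$. Define
$$B=\sum_{t:\,1\le i_t\le j}\delta_{i_t}^2,\qquad \Lambda=\eta\,\#\{t:i_t>j\},\qquad K=\sum_t\kappa_{i_t}.$$
Over the random types, the mean of $B$ is at most $\beta_ja_j=b_j^2$, and $B=0$ if $j=0$. The mean of $\Lambda$ is at most $\beta_j^2/a_{j+1}=b_j$, and $\Lambda=0$ if $j=k$. The mean of $K$ is $\beta_j$ by (7).

Call the instance *typical* if $B\le2b_j^2$, $\Lambda\le2b_j$ and $K\le2\beta_j$. Each quantity is an average of $N$ independent bounded variables whose common law does not depend on $N$. So the instance is typical with probability $1-o(1)$ as $N\to\infty$.

On a typical instance, always choose the right expert and take $u=0$. After an active first token, the resulting law is a product. Replacing its leaking factors by $p$ changes it by at most $\Lambda$ in TV. Each biased factor has KL divergence from $p$ at most its $\chi^2$ divergence $\delta_{i_t}^2$. Pinsker's inequality now gives
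$$\mathrm{OPT}\le g_j\big(\Lambda+\sqrt{B/2}\big)\le3g_jb_j=\varepsilon.$$

**There are too few states.** Fix a deterministic $k$-state router and an active prefix $s=y_{<t}$ of positive probability. Let $f_\sigma(i)$ be the weight it gives to expert 2 at $s$, in state $\sigma$, when it observes type $i$. This function does not depend on the scenario. Say that $\sigma$ *fits* $j$ if
$$|f_\sigma(i)-\mathbf 1\{i>j\}|<\tfrac12\quad\text{for all }1\le i\le k.$$
A state cannot fit both $j$ and $j'>j$, as the coordinate $i=j'$ shows. There are $k$ states and $k+1$ scenarios, so some scenario $j(s)$ is fitted by no state.

Let $e_t$ be the weight on the wrong expert, with $e_t=0$ for type 0. In scenario $j=j(s)$, every state has a type for which $e_t\ge1/2$. Given $s$, the type $i_t$ is independent of $\sigma_t$. Hence (7) gives
$$\mathbb E_j[e_t^2\kappa_{i_t}\mid y_{<t}=s]\ge\frac{\beta_j}{4kN},$$
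where $\mathbb E_j$ averages over types and tokens in scenario $j$.

Put $X=\sum_{t\ge2}e_t^2\kappa_{i_t}$, so that $X\le K$. The conditional law of the active prefix is common to all scenarios. Averaging over $s$ and summing over the $N$ steps therefore gives

$$\sum_{j=0}^k\mathbb E_j[X/\beta_j\mid\text{active}]\ge\frac1{4k}.\tag{8}$$

**From wrong choices to error.** For large $N$, Lemma B.1 gives $\sum_t\Phi_{\beta_j}(p_t,q_t)\ge X/8$ on active responses, whichever logits the router uses. On a typical instance, $X/8\le\beta_j$. Lemma 4.1 applied to that fixed instance yields
$$\mathrm{TV}(P,Q)\ge\frac{g_j}{160}\,\mathbb E[X\mid\text{active}]=\frac{R\varepsilon}{480}\,\mathbb E[X/\beta_j\mid\text{active}].$$

The variable $X/\beta_j$ is bounded independently of $N$ and of the router, so atypical instances contribute $o(1)$ to (8). Choose $j$ uniformly and then draw the types. The mean of $\mathrm{TV}(P,Q)\mathbf 1\{\text{typical}\}$ is at least
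$$\frac{R\varepsilon}{1920\,k(k+1)}-o(1)\ge\frac{R\varepsilon}{4000\,k^2}$$
for large $N$, uniformly over routers. The bound survives averaging over a seed. Hence every randomized router has at least this error on some typical instance. ∎

### B.5 Proof of Theorem 4.4

**Construction.** Let $\varepsilon_0=\theta^2/9$ and
$$J=\lfloor\log_3(\theta/\varepsilon)\rfloor\ge\tfrac12\log_3(1/\varepsilon).$$
For $1\le m\le J$ put $h_m=3^m\varepsilon\le\theta$ and $\gamma_m=h_m/(1+h_m)\ge h_m/2$.

The target is always $p=[\frac13,\frac13,\frac13]$. Stage $m\in\{0,\dots,J\}$ takes place at step $1+m(\ell+1)$. Set $c_0=1$, and draw $c_1,\dots,c_J$ independently and uniformly from $\{1,2\}$. A prefix is *alive* if its token at every completed stage $m$ lies in $Y_{c_m}$.

- At stage 0, both experts equal $[\frac13-\varepsilon,\frac13+\varepsilon,\frac13]$.
- At an alive prefix at stage $m\ge1$, expert $i\in\{1,2\}$ equals $(1+2\gamma_m)p$ on $Y_i$ and $(1-\gamma_m)p$ on the other two blocks.
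- At every other prefix, both experts equal $p$.

**Existence of a good routing.** Choose expert $c_m$ at stage $m$, with $u=0$. By induction, the likelihood ratio on entering stage $m\ge1$ alive is $1+h_m$. It becomes $(1+h_m)(1+2\gamma_m)=1+3h_m$ on survival, and $(1+h_m)(1-\gamma_m)=1$ on death. So the final ratio is below 1 only when $y_1\in Y_0$, and the error is exactly $\varepsilon$.

**The cost of one stage.** Fix a deterministic router and an alive prefix $s$ at stage $m\ge1$ with $P(s)>0$. On the support of $p$, let $r(y)=Q(sy)/P(sy)$, which is positive. In (5), some $i$ has $w_i'\ge1/2$. Both $v$ and the factor $Q(s)/P(s)$ cancel in the difference
$$\nu_i(\log r)-\nu_0(\log r)=\log\frac{1-\gamma_m+3\gamma_mw_i'}{1-\gamma_m}\ge\gamma_m.$$

If $|r-1|\le1/2$ everywhere, the left side is at most $3p(|\log r|)\le6p(|r-1|)$. Otherwise, a single token contributes at least $\theta/6$ to $p(|r-1|)$. In both cases,
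$$p(|r-1|)\ge\gamma_m/6.$$

**Summing the stages.** The lookahead does not reach stage $m+1$, so $r$ does not depend on $c_m$. Each token $y$ kills the prefix with probability at least $1/2$ over $c_m$.

The prefixes $sy$ at which death first occurs define disjoint events. Hence $2\,\mathrm{TV}(P,Q)$ is at least the sum of $|Q(sy)-P(sy)|$ over these prefixes. Stage $m$ is entered alive with $P$-probability $3^{-m}$. Averaging over the labels,
$$2\,\mathbb E\,\mathrm{TV}(P,Q)\ge\sum_{m=1}^J3^{-m}\cdot\frac12\cdot\frac{\gamma_m}6\ge\frac{J\varepsilon}{24}.$$
The mean error is thus at least $\varepsilon\log(1/\varepsilon)/(96\log3)\ge\varepsilon\log(1/\varepsilon)/110$. Average over the router's seed and fix the worst labels. ∎

### B.6 Proof of Theorem 4.5

At every prefix, $m_t(b)$ is at most the loss of the best routing. Lemma 4.1 therefore gives

$$\mathbb E\min\Big\{b,\sum_tm_t(b)\Big\}\le20\varepsilon\qquad(0<b\le1).\tag{9}$$

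For the analysis, let Algorithm 1 also toss its coin in state $k$, and say that it *leaves* state $k$ at the first heads. Let $\tau$ be the number of steps completed before this happens, with $\tau=T$ if it never does. Let $S_j$ be the sum of $m_t(a_j)$ over the steps $t\le\tau$ played in state $j$.

Apply Lemma 4.2 for each seed and average. The error is at most

$$\Pr(\text{leave }k)+\sum_{j=1}^k\Big(4\,\mathbb ES_j+2\,\mathbb E\sqrt{a_jS_j}\Big).\tag{10}$$

**Loss in one state.** For a fixed response, the coins have an equivalent description. Draw independent exponential variables $\Gamma_j$ of mean 1. The router leaves state $j$ as soon as its total loss in that state, including the current step, would exceed $Rb_j\Gamma_j$.

Put $\Sigma_j=\sum_{t\le T}m_t(a_j)$. By (2), $\Sigma_j\le R\sum_tm_t(b_j)$. So (9) gives $\mathbb E\min\{Rb_j,\Sigma_j\}\le20R\varepsilon$. We have $S_j\le\min\{Rb_j\Gamma_j,\Sigma_j\}$, and leaving state $j$ requires $Rb_j\Gamma_j<\Sigma_j$. Jensen's inequality in $\Gamma_j$ and the bound $1-e^{-z}\le\min\{1,z\}$ now give

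$$\mathbb ES_j\le20R\varepsilon,\qquad \Pr(\text{leave }j)\le20\varepsilon/b_j.\tag{11}$$

**The square-root term.** For $0<\lambda\le a_j$, monotonicity in the scale gives $S_j\le\sum_tm_t(\lambda)$. Thus $\Pr(S_j>\lambda)\le20\varepsilon/\lambda$ by (9).

Also $\Pr(S_j>0)\le20\varepsilon/b_{j-1}$. For $j\ge2$ this follows from (11), and for $j=1$ it holds because $b_0=\varepsilon$. Consequently,
$$\mathbb E\sqrt{\min\{S_j,a_j\}}\le\int_0^\infty\frac{20\varepsilon}{\max\{\lambda,b_{j-1}\}}\,\frac{d\lambda}{2\sqrt\lambda}=\frac{40\varepsilon}{\sqrt{b_{j-1}}}.$$
Since $\sqrt{a_jS_j}\le\sqrt{a_j\min\{S_j,a_j\}}+S_j$ and $a_j=R^2b_{j-1}$, we get $\mathbb E\sqrt{a_jS_j}\le60R\varepsilon$.

Finally, $b_k=1/R$. So (10) is at most $20R\varepsilon+200kR\varepsilon\le220kR\varepsilon$. ∎

### B.7 Proof of Theorem 4.6

Let $\tau$ be the largest $t\le T$ with $A_t\le1$. Apply Lemma 4.2 with $\alpha_t=\min\{A_t,1\}$. For $t\le\tau$ we have $\phi_t=A_t-A_{t-1}$. Thus $\sum_{t\le\tau}\phi_t=A_\tau$ and $\sum_{t\le\tau}\alpha_t\phi_t\le A_\tau^2$, which gives
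$$\mathrm{TV}(P,Q)\le\Pr(A_T>1)+6\,\mathbb EA_\tau\le7\,\mathbb E\min\{1,A_T\}.$$

Since $A_T\le\sum_tm_t(0)$, we have $\mathbb EA_T\le2T\Delta$. This proves the first bound.

For the second, suppose $A_T>\lambda$ with $\lambda\in(0,1]$. The steps with $A_t>\lambda/2$ increase $A$ by more than $\lambda/2$ in total, and each such increase is at most $m_t(\lambda/2)$. By (9), $\Pr(A_T>\lambda)\le40\varepsilon/\lambda$. Therefore
$$\mathbb E\min\{1,A_T\}\le\int_0^1\frac{40\varepsilon}{\max\{\lambda,\varepsilon\}}\,d\lambda=40\,\varepsilon\log(e/\varepsilon).\qquad∎$$

## Appendix C. Theoretical Discussion of Standard Token-Level Rules

Take three tokens, $\mathcal U=\{0\}$ and hard selection. Use the distributions (6) at every prefix.

**Selection by TV.** Let $T\ge3$, $\eta=1/T$ and $\delta=3/T$. The one-step distances are $\delta/2$ and $\eta$, so the rule always selects the leaking expert. Its error is $1-(1-1/T)^T\ge1-1/e$. By Pinsker's inequality, the biased expert alone has error at most $3/\sqrt{2T}$.

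**Selection by cross-entropy or Hellinger distance.** Let $\eta=\varepsilon/T$ and $\delta^2=\eta/2$. The leaking expert alone has error at most $\varepsilon$. Both rules select the biased expert, because
$$\mathrm{KL}(p\|\mu_1)=-\tfrac12\log(1-\delta^2)<-\log(1-\eta)=\mathrm{KL}(p\|\mu_2),$$
$$\|\sqrt p-\sqrt{\mu_1}\|_2^2\le\delta^2<\eta\le\|\sqrt p-\sqrt{\mu_2}\|_2^2.$$
Kontorovich (2025) proves that products with marginal TV distances $d_t$ are at TV distance at least $0.17\min\{1,(\sum_td_t^2)^{1/2}\}$. Both rules therefore have error at least $0.17\sqrt{\varepsilon/8}$. Minimizing $\Phi_{\sqrt\varepsilon}$ instead gives $O(\varepsilon^{3/4})$ on every instance with $\mathrm{OPT}\le\varepsilon$, by Theorem 4.5.
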